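# Dynamic Regularized Submodular Maximization at Small Margins: Exact Worst-Case Constants and a Quadratic Gain from Amortization

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized submodular maximization selects at most $k$ elements to maximize a profit, namely a monotone submodular utility minus a modular cost. A recent fully dynamic algorithm uses polylogarithmically many amortized queries, but its guarantee is positive only when the optimum keeps more than 61% of its utility as profit. We study what can be maintained when this margin $\mu$ is small. We count expected value queries against an oblivious adversary, with at most $n$ active elements.

For every integer $p\ge2$ and every $1/p\le\gamma<1/(p-1)$, the best ratio attainable with $n^{\gamma+o(1)}$ queries at every update is $\frac{p+1}{4p}\mu+O_p(\mu^2)$. Amortized algorithms with exponent below $1/(2p-2)$ cannot improve this constant either. Both lower bounds hold for all sufficiently large constant $k$.

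We also show that the two complexity measures differ. For fixed small $\mu$, any $\xi>0$, and fixed large $k$, a ratio slightly above $3\mu/8$ can be maintained with $O(\sqrt n\log n)$ amortized queries. It cannot be maintained with $O(n^{1/2-\xi})$ amortized queries, or with $O(n^{1-\xi})$ queries at every update.

## 1 Introduction

Submodular functions model diminishing returns in subset selection. When selected elements must also be paid for, the natural objective is the profit $F=f-\ell$, where $f$ is monotone submodular and $\ell$ is nonnegative and modular. No constant fraction of the optimal profit can be guaranteed efficiently. What can be guaranteed depends on the *margin* $\mu=F(O)/f(O)$ of an optimal solution $O$.

Anonymous (2027) introduced fully dynamic regularized submodular maximization under a cardinality constraint (FDRSC). Their algorithm, BatchReg, maintains expected profit $(\frac{3-\sqrt5}{2}-\epsilon)f(O)-\ell(O)$ with polylogarithmic expected amortized query complexity. This bound is vacuous for $\mu\le0.618$. Their hardness observation sets all costs to zero, so it concerns only $\mu=1$.

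At small margins, costs matter most. There, static algorithms attain the ratio $\mu/2$ to first order (Jin et al., 2021, without a constraint), and one-pass algorithms attain $\mu/4$ (Kazemi et al., 2021). We ask how many queries a dynamic algorithm needs for each constant in between, and whether amortization affects the answer.

**Our Contributions.** Put
$$c_p=\frac{p+1}{4p},\qquad\text{so that}\qquad c_1=\tfrac12,\quad c_2=\tfrac38,\quad c_3=\tfrac13,\quad\dots,\quad c_p\to\tfrac14 .$$
Throughout, worst-case complexity means the expected number of queries at each single update.

- **Lower bounds.** For $p\ge2$, small $\mu$ and large constant $k$, worst-case complexity $O(n^\gamma)$ with $\gamma<1/(p-1)$ permits ratio at most $c_p\mu+O_p(\mu^2)$. The same holds for amortized complexity with $\gamma<1/(2p-2)$. In particular, no algorithm with the complexity of BatchReg has a first-order constant above $1/4$.
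- **A matching algorithm.** LevelReg attains $(1-\epsilon)c_p\mu(1-\mu/p)$ at every margin, with worst-case complexity $\widetilde O(n^{1/p})$ and polylogarithmic dependence on $k$. This determines the optimal worst-case constant for every exponent in $(0,1)$.
- **A tight separation.** For fixed $k$ and fixed small $\mu$, AuditReg exceeds the constant $3/8$ with $O(\sqrt n\log n)$ amortized queries. Just above $3/8$, the optimal exponent therefore tends, as $k$ grows, to $1/2$ with amortization and to $1$ without it.

The gain over $3/8$ is an absolute constant that we do not compute. The hidden constant in the complexity of AuditReg is a tower function of $k$ and also depends on $\mu$.

**Technical Overview.** The hard instances insert batches of decreasing sizes, each hiding part of the optimum. A hidden element is recognizable only together with elements of a later batch, and by then too few queries remain to find it. To reach $c_p$, we arrange that the ordinary elements of all batches compete for a single source of profit, while their remaining utility only pays their cost. In the matching algorithm, $c_p$ arises from one application of Cauchy–Schwarz.

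The separation rests on the fact that the extremal instance cannot be repeated. If two interchangeable batches of recent elements both hold the algorithm near $3/8$ against the same old elements, then submodularity is violated. It therefore suffices to scan the old elements once for each *type* of recent batch. For fixed $k$ and $\mu$, there are boundedly many types.

## 2 Related Work

**Regularized Submodular Maximization.** Harshaw et al. (2019) obtain $(1-1/e)f(O)-\ell(O)$ under a cardinality constraint. Without a constraint, Jin et al. (2021) obtain $F(O)-\ell(O)\ln(f(O)/\ell(O))$. Nikolakaki et al. (2021) and Kazemi et al. (2021) give the streaming coefficient $(3-\sqrt5)/2$. The latter also give a margin-dependent ratio, which equals $\mu/(2+2\sqrt{1-\mu^2})$ in our notation. LevelReg exceeds it at small margins with any fixed positive exponent, and supports deletions.

**Fully Dynamic Submodular Maximization.** For zero costs, polylogarithmic complexity suffices for $1/2-\epsilon$ (Lattanzi et al., 2020; Banihashem et al., 2023). The closest lower bounds are those of Chen & Peng (2022): $n^{\widetilde\Omega(\epsilon)}/k^3$ amortized queries for $1/2+\epsilon$, and $\Omega(n/k^3)$ for $0.584$, where $n$ is the stream length.

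Our amortized instance adapts their tree, which extends the chain of Feldman et al. (2020), and we use their truncation of large queries. Hiding a set from queries that barely intersect it goes back to Nemhauser & Wolsey (1978). The exact worst-case bound uses a new utility function.

Hajiaghayi et al. (2026) prove tree-based lower bounds for submodular matching. Hajiaghayi (2026) uses a $p$-level rebuilding schedule to obtain $1/4+\Omega(p^{-2})$ for unconstrained nonnegative objectives. LevelReg uses a schedule of this kind, together with the large-bucket sampling of Kazemi et al. (2018). AuditReg keeps one representative per rounded marginal value, an idea used by Garg et al. (2020).

Peng & Rubinstein (2023) show that amortized and worst-case guarantees behave differently for insertion-only submodular maximization. We know of no earlier polynomial separation between the two for fully dynamic submodular maximization.

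## 3 Preliminaries

The utility $f$ is normalized, monotone and submodular, and $f(A\mid S)=f(A\cup S)-f(S)$. Each element has a cost $\ell_e\ge0$, revealed on insertion. The update sequence is oblivious and starts from the empty set. As in Anonymous (2027, Appendix C.2), a reinserted item is treated as a new element.

The active set $V_t$ has size at most $n$, which the algorithm knows. The algorithm maintains $S_t\subseteq V_t$ with $|S_t|\le k$. It may query any set of previously inserted elements, including deleted ones.

**Definition 3.1 (Ratio at a margin).** An algorithm has *ratio $r$ at margin $\mu$* if $\mathbb E F(S_t)\ge rF(O_t)$ whenever an optimal solution $O_t$ satisfies $F(O_t)\ge\mu f(O_t)$.

**Definition 3.2 (Query complexity).** An algorithm has *worst-case complexity* $Q$ if, on every instance, each update makes at most $Q$ queries in expectation. It has *amortized complexity* $Q$ if, on every instance and for every $t$, the first $t$ updates make at most $tQ$ queries in expectation.

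Let $R_\gamma(\mu)$ be the supremum of the ratios at margin $\mu$ that are attainable, for every fixed $k$, with worst-case complexity $n^{\gamma+o(1)}$.

## 4 Algorithms for the FDRSC Problem

### 4.1 LevelReg for a Fixed Target

Fix $p\ge1$, $\epsilon\in(0,1)$ and a target profit $H>0$. Put $\delta=1/\lceil(2p+10)/\epsilon\rceil$ and $\tau=H/k$. The instance for $H$ receives the elements with $\tau\le F(\{e\})<H$.

Let $\mathcal U$ consist of all sequences $u_1\le\dots\le u_p\le3k$ from the grid $\{\delta(1+\delta)^i:i\ge0\}$, and put $u_0=0$. For each $u\in\mathcal U$ we keep a *chain* $G$. It starts empty and is extended by levels $p,\dots,1$ in this order, until $F(G)\ge H$. Deleted elements remain in the chain until their level is rebuilt.

**Layered Structure.** Let $d_j=\lceil n^{1/p}\rceil^{j-1}$. The instance counts its updates from a uniformly random offset modulo $d_p$. It rebuilds level $j$ whenever $d_j$ divides the counter, starting with the highest such level. Initially all levels are empty.

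When level $p$ is rebuilt, its input $P_p$ consists of all active elements of the instance. For $j<p$, the input $P_j$ consists of the active elements that were either *deferred*, by any chain, in the latest build of level $j+1$, or inserted since that build.

**Extending a Chain.** Rebuilding level $j$ resets each chain to its state after level $j+1$. If its profit is below $H$, we apply Algorithm 1. Put
$$\sigma(G)=\sqrt{1-F(G)/H},\qquad \Delta=\lceil\log_2n\rceil+1,\qquad \kappa_1=0,\qquad \kappa_j=8\Delta|\mathcal U|d_j/\delta\quad(j\ge2).$$
In phase $(\theta,b)$, an element $e\notin G$ is *eligible* if $F(e\mid G)\ge\max\{b,\theta\ell_e/u_j\}$.

**Algorithm 1** Extending one chain at level $j$

```
W ← P_j
for θ = 1, 1−δ, …, δ do
    if θ < σ(G) then return
    for b = 2^i·τ, i = ⌊log₂ k⌋, …, 0 do
        C ← eligible elements of W
        while |C| > κ_j do
            draw Δ independent uniform elements of C
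            if some drawn element is eligible then
                add the first such element to G
                if F(G) ≥ H then return
            else C ← eligible elements of C
        defer C;  W ← W \ C
```

Each accepted element adds profit in $[\tau,H)$. Hence $|G|\le k$ and $F(G)<2H$.

### 4.2 Estimating the Target

We keep an instance for each $H=(1+\delta)^i$, $i\in\mathbb Z$, created when first needed. Each element belongs to $O(1+\delta^{-1}\log k)$ instances. The output is the best of the empty set, the active singletons, and the active parts of all chains.

### 4.3 AuditReg

Fix $k$ and $\mu$, and let $\delta_0$ be the absolute constant of Lemma 5.5. For each power of two $\Lambda$, put $\eta=\delta_0^2\mu^2\Lambda/(8k)$. The instance for $\Lambda$ receives the elements with $\eta\le f(\{e\})\le\Lambda$ and $\ell_e\le\Lambda$. We output the best solution of any instance, or the empty set.

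**Profiles and Signatures.** The *profile* of $e$ over a list consists of $\lfloor\ell_e/\eta\rfloor$ and of $\lfloor f(e\mid T)/\eta\rfloor$ for every set $T$ of positions in the list. A *round* on a set groups its elements by profile over the current list, and then appends one member of each class.

The *signature* of a list records the lengths of its rounds, the cost of each position, and the utility of each set of positions. Costs and utilities are rounded down to multiples of $\eta$. Our lists have $42k$ rounds, so their length and their number of possible signatures are bounded in terms of $k$ and $\mu$. Let $K_0$ bound the length.

**Epochs.** An instance works in epochs of $d=\lceil\sqrt n\rceil$ updates. At the start of an epoch, its active elements form the *core*, and its *buffer* is empty. It builds a list $X$ by $14k$ rounds on the core. In these rounds, each class of size at most $2K_0d/\delta_0$ is moved to the buffer, and each other class contributes a uniformly random member.

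**Insertions and Deletions.** Inserted elements enter the buffer. Deleted elements leave the core or the buffer, and $X$ stays fixed. We then run Algorithm 2.

**Algorithm 2** Recomputing the solution

1. Starting from $X$, append a list $Y$ by $14k$ rounds on the buffer.
2. Append a list $Z$ by $14k$ rounds, each on $\lceil3\sqrt n\ln n\rceil$ fresh uniform samples from the core. These rounds are empty if the core is empty.
3. If the signature of $(X,Y,Z)$ is new in this epoch, perform an *audit* and return to Step 1. The audit moves to the buffer every core element whose profile, in some round of $Z$, matches no element appended in that round.
4. Output the best set of at most $k$ active elements of $(X,Y,Z)$.

## 5 Theoretical Analysis

We state the main steps here and give complete proofs in Appendix A.

If a chain misses its target, its cost and the marginal profits of the remaining elements bound the optimum. For a suitable $u\in\mathcal U$, these two contributions telescope over the levels.

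**Lemma 5.1.** *Suppose that every active singleton has profit below $H$, and that a feasible set $O$ satisfies*
$$F(O)>(1+\delta)^{p+3}\Big(2H+\sqrt{H\ell(O)/c_p}\Big).$$
*Then the best active part of a chain for $H$ has expected profit at least $(1-\delta)H$.*

**Theorem 5.2.** *For fixed $p\ge1$, LevelReg has ratio $(1-\epsilon)c_p\mu(1-\mu/p)$ at every margin $\mu$. Its worst-case complexity is $n^{1/p}\operatorname{poly}(\log n,\log k,1/\epsilon)$, where the polynomial depends on $p$.*

For the lower bounds, consider a rooted tree whose nodes hold disjoint batches of elements. The root has level $m$ and the leaves have level $1$. A *planting* $\pi$ consists of a root-to-leaf path $v_m,\dots,v_1$ and a $K$-element subset $O_j$ of the batch of each $v_j$. A set $S$ is *$r$-blind* if $|S\cap O_j|\le r$ for all $j$, and $S\cap O_j=\varnothing$ whenever $j\ge2$ and $S$ meets the subtree of $v_{j-1}$.

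**Lemma 5.3.** *Fix $p\ge2$. Let the tree be a path with $m=p$, or any tree with $m=2p-1$. For every sufficiently small $\mu$ and every integer $r\ge1$, there are constants $K,L,C$ and costs depending only on the level, all independent of the degrees and batch sizes, with the following property. There are normalized monotone submodular functions $f_0$ and $f_\pi$, one for each planting, bounded by $C$, such that:*

1. *$f_\pi(S)=f_0(S)$ if $S$ is $r$-blind or $|S|>L$;*
2. *$O=\bigcup_jO_j$ satisfies $f_\pi(O)=C$ and $f_\pi(O)-\ell(O)=\mu C$;*
3. *$f_0(S)-\ell(S)\le(c_p\mu+O_p(\mu^2))\,\mu C$ for every $S$ contained in the batches of one root-to-leaf path.*

**Theorem 5.4.** *For every $p\ge2$ there is $C_p$ such that the following holds for all sufficiently small $\mu$ and all $k\ge k_0(p,\gamma,\mu)$. No algorithm has ratio $c_p\mu+C_p\mu^2$ at margin $\mu$ with either*

- *worst-case complexity $O(n^\gamma)$, where $\gamma<1/(p-1)$, even if there are no deletions; or*
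- *amortized complexity $O(n^\gamma)$, where $\gamma<1/(2p-2)$.*

We next turn to AuditReg. A list of $14k$ rounds *imitates* a set $D$ *after* another list if, for every $o\in D$, every round contains an element $e$ with
$$|\ell_e-\ell_o|\le\eta\qquad\text{and}\qquad|f(e\mid T)-f(o\mid T)|\le\eta$$
for all $T$ drawn from the other list and the earlier rounds. Two lists are *twins* if they have the same signature.

**Lemma 5.5.** *There is an absolute constant $\delta_0\in(0,1/8]$ with the following property. Let $O=A\sqcup B$ satisfy $|O|\le k$, $F(O)>0$ and $k\eta\le\delta_0^2F(O)^2/f(O)$. Let $(X,Y,Z)$ and $(X,Y',Z')$ be twins. Suppose that $X$ imitates $A$, that $Y$ imitates $B$ after $X$, and that $Z'$ imitates $A$ after $(X,Y')$. Then some set of at most $k$ elements of $(X,Y,Z)$ has profit at least*
$$\min\Big\{\delta_0f(O),\ \big(\tfrac38+\delta_0\big)\frac{F(O)^2}{f(O)}\Big\}.$$

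The audit supplies the twin. The elements of $Y'$ and $Z'$ may all have been deleted, since only the analysis uses them.

**Theorem 5.6.** *For fixed $k$ and fixed $\mu\le\delta_0$, AuditReg has ratio $(3/8+\delta_0/4)\mu$ at margin $\mu$ and amortized complexity $O(\sqrt n\log n)$.*

Theorems 5.2, 5.4 and 5.6 together give the main result. Part (b) uses Theorem 5.2 with $p=1$ and Theorem 5.4 with $p=2$.

**Theorem 5.7.**

*(a) If $p\ge2$ and $1/p\le\gamma<1/(p-1)$, then $R_\gamma(\mu)=\frac{p+1}{4p}\mu+O_p(\mu^2)$ as $\mu\to0$.*

*(b) Fix a sufficiently small $\mu$, any $\xi>0$, and a sufficiently large $k$. The ratio $(3/8+\delta_0/4)\mu$ at margin $\mu$ is attainable with amortized complexity $O(\sqrt n\log n)$ but not $O(n^{1/2-\xi})$. It is attainable with worst-case complexity $\widetilde O(n)$ but not $O(n^{1-\xi})$.*

## 6 Conclusion

To first order in the margin, the trade-off between profit and worst-case query exponent in FDRSC is now known exactly. Amortized algorithms follow a different trade-off, and their optimal constants remain open. It is also open whether the gain from amortization can be obtained with polynomial dependence on $k$.

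## References

Anonymous. Fully dynamic regularized submodular maximization with polylogarithmic update. Submitted to *ICLR*, 2027.

K. Banihashem, L. Biabani, S. Goudarzi, M. Hajiaghayi, P. Jabbarzade, and M. Monemizadeh. Dynamic constrained submodular optimization with polylogarithmic update time. *ICML*, 2023.

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 2011.

X. Chen and B. Peng. On the complexity of dynamic submodular maximization. *STOC*, 2022.

M. Feldman, A. Norouzi-Fard, O. Svensson, and R. Zenklusen. The one-way communication complexity of submodular maximization with applications to streaming and robustness. *STOC*, 2020.

P. Garg, S. Kale, L. Rohwedder, and O. Svensson. Robust algorithms under adversarial injections. *ICALP*, 2020.

M. Hajiaghayi. Fully dynamic unconstrained submodular maximization. arXiv:2610.38865, 2026.

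M. Hajiaghayi, D. Mittal, M. Monemizadeh, and X. Yang. The complexity of submodular matching in streams and dynamic graphs. arXiv:2612.27898, 2026.

C. Harshaw, M. Feldman, J. Ward, and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*, 2019.

T. Jin, Y. Yang, R. Yang, J. Shi, K. Huang, and X. Xiao. Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization. *PVLDB*, 2021.

E. Kazemi, M. Zadimoghaddam, and A. Karbasi. Scalable deletion-robust submodular maximization: Data summarization with privacy and fairness constraints. *ICML*, 2018.

E. Kazemi, S. Minaee, M. Feldman, and A. Karbasi. Regularized submodular maximization at scale. *ICML*, 2021.

S. Lattanzi, S. Mitrović, A. Norouzi-Fard, J. Tarnawski, and M. Zadimoghaddam. Fully dynamic algorithm for constrained submodular optimization. *NeurIPS*, 2020.

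G. Nemhauser and L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.

S. M. Nikolakaki, A. Ene, and E. Terzi. An efficient framework for balancing submodularity and cost. *KDD*, 2021.

B. Peng and A. Rubinstein. Fully-dynamic-to-incremental reductions with known deletion order (e.g. sliding window). *SOSA*, 2023.

# Appendix

## A Omitted Proofs

Auxiliary notation is local to each subsection.

### A.1 Analysis of LevelReg

#### Proof of Lemma 5.1

We first show that in every execution some chain reaches $H$. We then bound the loss from deletions.

**Partitioning $O$.** Every active element of the instance lies in some $P_j$: take the highest level built at or after its insertion. Let $O_j$ consist of the elements of $O$ for which $j$ is the least such index. No chain deferred them at level $j$, since otherwise they would lie in $P_{j-1}$; level $1$ defers nothing. Elements of $O$ outside the instance have singleton profit below $\tau$.

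**Choosing the weights.** Put $b_j=\ell(O_j)/(2H)$. Let $\Gamma_j(x)=(x+\sqrt{x^2+4b_j})/2$ be the larger root of $u(u-x)=b_j$. Set $u_0^*=0$ and $u_j^*=\Gamma_j(u^*_{j-1})$. By Cauchy–Schwarz,
$$\frac{\ell(O)}{2H}\ge\sum_ju_j^*(u_j^*-u_{j-1}^*)=\frac{(u_p^*)^2}2+\frac12\sum_j(u_j^*-u_{j-1}^*)^2\ge2c_p(u_p^*)^2.$$
Thus $2Hu_p^*\le\sqrt{H\ell(O)/c_p}\le F(O)\le kH$.

Let $u_j$ be the least grid point not below $\Gamma_j(u_{j-1})$. The map $\Gamma_j$ is nondecreasing and $1$-Lipschitz, and $\Gamma_j(\lambda x)\le\lambda\Gamma_j(x)$ for $\lambda\ge1$. Induction gives $u_j\le(1+\delta)^j(u_j^*+\delta)\le3k$. Hence $u\in\mathcal U$, and
$$\ell(O_j)\le2Hu_j(u_j-u_{j-1}).\tag{1}$$

**Reaching the target.** Suppose that the chain $G$ for $u$ has $F(G)<H$. Let $\sigma_j$ be the value of $\sigma$ after level $j$, with $\sigma_{p+1}=1$. If an element accepted at level $j$ changes $\sigma$ to $\sigma'$, then $\theta\ge\sigma$, so its cost is at most
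$$u_jH(\sigma^2-\sigma'^2)/\sigma\le2Hu_j(\sigma-\sigma').$$
Therefore $\ell(G)\le2H\sum_ju_j(\sigma_{j+1}-\sigma_j)$.

The last value of $\theta$ processed at level $j$ is below $\sigma_j+\delta$. After its last phase, no element of $W$ is eligible. By submodularity, each $e\in O_j\setminus G$ has $F(e\mid G)\le\tau+(\sigma_j+\delta)\ell_e/u_j$. Monotonicity and submodularity of $f$, together with (1), give
$$\begin{aligned}F(O)&\le F(G)+\ell(G)+\sum_{e\in O\setminus G}F(e\mid G)\\&\le2H+2H\sum_j\big[u_j(\sigma_{j+1}-\sigma_j)+(\sigma_j+\delta)(u_j-u_{j-1})\big]\\&=2H+2H(1+\delta)u_p\ \le\ (1+\delta)^{p+3}\Big(2H+\sqrt{H\ell(O)/c_p}\Big).\end{aligned}$$
This contradicts the hypothesis.

**Deletions.** Condition on the offset. The elements deleted since the latest build of level $j$ then form a fixed set of size at most $d_j-1$. An iteration of the while loop accepts one of them with conditional probability at most $\delta/(8|\mathcal U|)$.

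An element accepted in phase $(\theta,b)$ has marginal profit in $[b,2b)$. For the largest $b$, the upper bound follows from $H<2b$. Otherwise it holds because the element was ineligible at the end of the preceding phase. Each unsuccessful iteration directly follows a successful one in the same phase. Thus the sum of $b$ over all iterations that built a chain is at most $2F(G)<4H$.

By submodularity, removing deleted elements loses at most their marginal profits at acceptance. The expected sum of these profits is at most $\delta H/|\mathcal U|$ per chain, and hence at most $\delta H$ over all chains. Since some chain reaches $H$, the lemma follows. ∎

#### Proof of Theorem 5.2

Let $O$ be optimal with margin at least $\mu$, and put $\Psi=c_p\mu(1-\mu/p)F(O)$. We may assume $\Psi>0$. Since $\ell(O)\le F(O)(1-\mu)/\mu$, the AM–GM inequality gives
$$2\Psi+\sqrt{\Psi\ell(O)/c_p}\le F(O)\Big[\frac{\mu+\mu/p}2+\sqrt{(1-\mu)(1-\mu/p)}\Big]\le F(O).$$
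Take the largest target $H\le(1+\delta)^{-2p-8}\Psi$. Either a singleton has profit at least $H$, or Lemma 5.1 applies. In both cases the expected profit is at least $(1-\delta)(1+\delta)^{-2p-9}\Psi\ge(1-\epsilon)\Psi$.

A phase has at most $2|P_j|$ iterations. The filterings that at least halve $C$ cost $O(|P_j|)$ in total. When more than half of $C$ is eligible, an iteration triggers a filtering with probability at most $2^{-\Delta}\le1/n$. Thus a phase costs $O(\Delta|P_j|)$ expected queries.

There are $O(|\mathcal U|\delta^{-1}\log2k)$ phases per build, and each defers at most $\kappa_j$ elements. Hence $|P_j|=\widetilde O(n^{1/p}d_j)$ for every $j$. A given update rebuilds level $j$ with probability $1/d_j$. Evaluating the active parts of the chains takes $|\mathcal U|$ further queries. Summing over levels and affected instances proves the bound. ∎

### A.2 The Hard Functions

#### Proof of Lemma 5.3 for a path

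We use $p$ functions $W_j$, each describing the utility still available in one part of the objective. For a small $w>0$, let
$$\psi(x)=\begin{cases}x,&x\ge1,\\e^{x-1},&x\le1,\end{cases}\qquad W_1(y)=e^{w-y},\qquad W_j(y)=\psi(j+w-y)\quad(2\le j\le p).$$
On $y\ge0$, each $W_j$ is positive, decreasing, convex and continuously differentiable. Put $Q_j=\sum_{i\le j}W_i$, with $Q_0=0$. Then
$$W_j\le-Q_j'.\tag{2}$$
For $j=1$ this is an equality. For $j\ge2$, put $x=w-y$. Convexity gives $\psi(j+x)\le\psi(1+x)+\sum_{i=2}^j\psi'(i+x)$, and $\psi(1+x)\le e^x$.

Put $\alpha=pe^w$. Each $Q_j''$ lies in $[0,\alpha]$, has only upward jumps, and has derivative at least $-\alpha$ elsewhere.

**Construction.** Set
$$C=Q_p(0),\qquad\eta=\mu^3,\qquad M=\lceil4C/\eta\rceil,\qquad\chi(x)=\eta x-\frac{\eta x^2}{4(M+1)}.$$
Choose $K$ so large that $\zeta=r/K\le\eta/(2p\alpha(M+1))$, and put $L=MK$. Each element of level $j$ costs $j/K$.

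For a set $S$, let $z_j=|S\cap O_j|/K$. Let $y_j$ be the number of elements of $S\setminus O$ at levels $j,\dots,p$, divided by $K$. With $\bar z=\min\{z,\zeta\}$, define
$$\Theta_j(y,z)=(1-z+\bar z)\,W_j(y+\bar z)+Q_{j-1}(y+\bar z)-Q_{j-1}(y),$$
$$h(S)=C-\sum_j\Theta_j(y_j,z_j)+\chi(|S|/K).$$
Let $f_\pi(S)=\min\{h(S),C\}$ for $|S|\le L$, and $f_\pi(S)=C$ otherwise. Define $f_0$ by the same formulas with all $O_j$ empty. Note that $\Theta_j(y,0)=W_j(y)$, so $h(\varnothing)=0$.

**Monotonicity and submodularity.** Consider $h$ on sets of size at most $L+1$, where $\chi'\ge\eta/2$. We have
$$-\partial_z\Theta_j(y,z)=\begin{cases}-Q_j'(y+z),&z<\zeta,\\W_j(y+\zeta),&z>\zeta.\end{cases}$$
This is nonnegative and nonincreasing in both arguments; at $z=\zeta$ we use (2). So the marginal of an element of $O$ is at least $\eta/(2K)$, and it does not increase when any element is added.

As a function of $y$, the first term of $\Theta_j$ is nonincreasing and convex. The remaining difference has first derivative at most $\alpha\zeta$ and second derivative at least $-\alpha\zeta$. Hence an element outside $O$ has marginal at least $(\eta/2-p\alpha\zeta)/K\ge\eta/(4K)$. Two such elements have second difference at most
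$$K^{-2}\Big(p\alpha\zeta-\frac{\eta}{2(M+1)}\Big)\le0.$$

Thus $h$ is monotone and submodular on these sets, and $h\ge M\eta/4\ge C$ at sizes $L$ and $L+1$. Now consider the second difference of $f_\pi$ at a set $S$. If $|S|<L$, all four values equal $\min\{h,C\}$, and truncation preserves monotone submodularity. If $|S|\ge L$, all four equal $C$. So $f_\pi$ is monotone submodular, and the same argument covers $f_0$.

**Property 1.** Let $S\neq\varnothing$ be blind with lowest level $j$. Then $z_i=0$ for $i\ne j$, $z_j\le\zeta$, and $y_i=y_j$ for $i<j$. Therefore $\sum_{i\le j}\Theta_i=Q_j(y_j+z_j)$, which is its value when nothing is planted. All other terms agree as well.

**Property 2.** Since $\Theta_j(0,1)\le\zeta W_j(0)$, we have $h(O)\ge C-\zeta C+\eta p/2\ge C$. Also $\ell(O)=p(p+1)/2$. The profit of $O$ is therefore $e^w-1+(p-1)w$. Choose $w$ so that this equals $\mu C$. Then $w=(p+1)\mu/2+O_p(\mu^2)$.

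**Property 3.** When nothing is planted, $\ell(S)=\sum_jy_j$. A set with positive profit has $|S|/K\le\ell(S)<C$. For $j\ge2$ we have $W_j(0)-W_j(y_j)\le y_j$, so only $W_1$ and $\chi$ contribute profit:
$$f_0(S)-\ell(S)\le\max_y\{e^w(1-e^{-y})-y\}+\eta C=e^w-1-w+\eta C.$$
Dividing by $\mu C=pw+O(w^2)$ gives $w/(2p)+O_p(\mu^2)=c_p\mu+O_p(\mu^2)$. ∎

#### Proof of Lemma 5.3 for a tree

Put $q_1=1$ and $q_j=2/(j+2)$ for $2\le j\le m$. Let $C=1$ and $\eta=\mu^3$. Choose $K$ with $\zeta=r/K\le\eta$, and put $L=\lceil K/\eta\rceil$. For a node $v$ of level $j$ with batch $E_v$, define
$$U_v(S)=e^{-q_j|S\cap E_v|/K}\prod_{v'\text{ child of }v}\big(q_j+(1-q_j)U_{v'}(S)\big),$$
$$f_0(S)=\min\{1,\ 1-U_{\rm root}(S)+\eta|S|/K\}.$$

Let $\omega_j(z)=1-(1-e^{-q_jz})/q_j$ on $[0,\zeta]$. Beyond $\zeta$, continue along the tangent and truncate at zero. This function is nonnegative, nonincreasing and convex, and $\omega_j(1)\le1-e^{-\zeta}\le\zeta$.

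To obtain $f_\pi$, make two changes at each $v_j$. Omit $O_j$ from the count in the exponent, and replace the factor of the child $v_{j-1}$ by
$$q_j\,\omega_j(|S\cap O_j|/K)+(1-q_j)U_{v_{j-1}}(S).\tag{3}$$
At the leaf, this means multiplying by $\omega_1(|S\cap O_1|/K)$. Nonnegative nonincreasing supermodular functions are closed under products and convex combinations. Hence $f_0$ and $f_\pi$ are monotone submodular.

**Property 1.** Let $S$ be blind. If $S$ misses $O_j$, neither change has any effect at $v_j$. Otherwise $j=1$ or $U_{v_{j-1}}(S)=1$. Then (3) equals $e^{-q_j|S\cap O_j|/K}$, which restores the omitted part of the exponent. Induction up the path gives $f_\pi(S)=f_0(S)$. Both functions equal $1$ when $|S|>L$.

**Properties 2 and 3.** By induction, $U_{v_j}(O)\le\zeta$ in the planted instance, so $f_\pi(O)=1$.

Put $a_j=q_j\prod_{i>j}(1-q_i)$ and $h_j=\sum_{i\ge j}q_i$. Consider a walk down the levels that collects $q_j$ at level $j$ and then stops with probability $q_j$. Started at level $m$, it collects $h_j$ with probability $a_j$. Started at any level $j$, its total has mean $1$ and second moment $2-e_j$, where
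$$e_1=1,\qquad e_j=q_j^2+(1-q_j)e_{j-1}.$$
Induction gives $e_j\le4/(j+3)$, because $4(j+1)/(j+2)^2\le4/(j+3)$. Since $m=2p-1$,
$$\sum_ja_jh_j=1,\qquad M_2:=\sum_ja_jh_j^2\ge2-\frac4{m+3}=\frac1{2c_p}.$$

Give each element of level $i$ the cost $(q_i/K)\sum_{j\le i}a_je^{-wh_j}$. Then
$$\ell(O)=\sum_ja_jh_je^{-wh_j}=1-wM_2+O_p(w^2).$$
Choose $w$ so that $\ell(O)=1-\mu$. This proves Property 2.

Let $S$ lie on one path and have $x_i$ elements of level $i$. Put $y_j=\sum_{i\ge j}q_ix_i/K$. If its profit is positive, then $|S|/K=O_p(1)$. Unfolding the recursion gives
$$f_0(S)-\ell(S)\le\sum_ja_j\big(1-e^{-y_j}-e^{-wh_j}y_j\big)+O_p(\eta).$$
The $j$th bracket is maximized at $y_j=wh_j$, where it is at most $w^2h_j^2/2$. The total is at most $\mu^2/(2M_2)+O_p(\mu^3)\le c_p\mu^2+O_p(\mu^3)$. ∎

### A.3 The Query Lower Bounds

#### Proof of Theorem 5.4

Use $m=p$ for worst-case complexity and $m=2p-1$ for amortized complexity. In both cases $\gamma<1/(m-1)$. Choose $\nu>0$ with $\gamma(m-1+\nu)<1$. Apply Lemma 5.3 with $r=\lceil m/\nu\rceil$, and let $k\ge mK$.

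For a large integer $N$, give each batch of level $j$ the size $n_j=\lceil N^\nu\rceil N^{j-1}$. Put $n=\sum_jn_j$. The query complexity is then $Q=o(N)$.

For worst-case complexity, insert the batches of the path from level $m$ down to level $1$. For amortized complexity, traverse the complete $N$-ary tree depth first, inserting each batch on entering its node and deleting it on leaving. Either sequence has at most $2mn_m$ updates.

Run the algorithm on $f_0$, and choose a uniformly random planting independently. Call a query *small* if it has at most $L$ elements. For $j\ge2$, the expected number of small queries that meet the subtree of $v_{j-1}$ is $O(Qn_{j-1})$:

- On the path, such queries occur only during the last $O(n_{j-1})$ updates.
- In the tree, there are $O(Qn_m)$ queries in expectation. A small query meets at most $L$ of the $n_m/n_{j-1}$ subtrees rooted at level $j-1$.

Condition on the run and the planted path. A small query meets $O_j$ with probability at most $LK/n_j$. It contains more than $r$ elements of $O_j$ with probability at most $(LK/n_1)^{r+1}$. So the probability that some small query is not blind is
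$$O(Q/N)+O\big(Qn_mN^{-\nu(r+1)}\big)=o(1).$$

Let $t$ be the time at which the batch of $v_1$ has just been inserted. The probability that $S_t$ is small and not blind is $O(1/n_1)$. By Property 1, with probability $1-o(1)$ the run on $f_\pi$ with the same random bits is identical, and $f_\pi(S_t)=f_0(S_t)$.

Profits never exceed $C$. By Property 3, some fixed planting therefore has
$$\mathbb EF(S_t)\le(c_p\mu+O_p(\mu^2))\,\mu C+o(1).$$
By Property 2, every optimal solution at time $t$ has profit at least $\mu C$. Its utility is at most $C$, so its margin is at least $\mu$. Letting $N\to\infty$ completes the proof. ∎

### A.4 The Extremal Instance Cannot Be Repeated

#### Proof of Lemma 5.5

Suppose that no constant works, and take a sequence of counterexamples with $\delta_0\to0$. Asymptotic notation refers to this sequence, along which $k$ may vary. Scale so that $f(O)=3$, and write the claimed profit as $w^2/2$. Then
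$$w\to0,\qquad k\eta=o(w^2),\qquad\Phi:=F(O)/w\ge2-o(1).$$
Put $a=\ell(A)$ and $b=\ell(B)$, so $a+b\le3$.

We work with sets of list positions and charge a repeated element once per position, which only lowers profits. Splitting $T$ into blocks of size at most $k$ gives $F(T)\le(1+|T|/k)w^2/2$ in $(X,Y,Z)$. Passing to the twin changes $F(T)$ by at most $(|T|+1)\eta$. Thus, in either list,
$$\mathbb EF(T)\le w^2/2+o(w^2)\qquad\text{whenever }\mathbb E|T|=O(wk).\tag{4}$$

**A sampling process.** Suppose a list imitates $D\in\{A,B\}$, and fix an *intensity* $m\le14$. Divide $[0,1]$ into $14k$ equal intervals, one per round. In each round, independently, choose a uniform $o\in D$. With probability $m|D|/(14k)$, add its imitator at a uniform time in that round's interval. Let $T_s$ be the set at time $s$; it is empty if $D$ is empty.

Let $U$ be an independent random set from the preceding lists. Imitation and submodularity give
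$$\frac{d}{ds}\mathbb Ef(U\cup T_s)\ge m\big(\mathbb Ef(D\mid U\cup T_s)-k\eta\big),\qquad\frac d{ds}\mathbb E\ell(T_s)\le m(\ell(D)+k\eta).\tag{5}$$
Since $f(D\mid U\cup T)\ge f(D\mid U)-f(T\mid U)$, it follows that
$$\mathbb Ef(T_s\mid U)\ge(1-e^{-ms})\big(\mathbb Ef(D\mid U)-k\eta\big).\tag{6}$$
For $m=\lambda w$ with $\lambda\in[0,2]$, this yields
$$\mathbb EF(U\cup T_1)-\mathbb EF(U)\ge\lambda w\big(\mathbb Ef(D\mid U)-\ell(D)\big)-\tfrac12\lambda^2w^2f(D)-o(w^2).\tag{7}$$
Taking $U=\varnothing$ and $\lambda=1$ in (4) and (7) shows that $f(A)\le a+O(w)$ and $f(B)\le b+O(w)$.

**Step 1: the bound $3/8$ and its equality case.** Let $x_s$ be the process on $X$ with intensity $w$. Define
$$g(s)=\frac{\mathbb EF(x_s)}{w^2},\qquad\beta(s)=\frac{\mathbb Ef(B\mid x_s)-b}{w},\qquad\varphi(s)=\frac{\mathbb Ef(x_s\mid O)}w.$$
The function $\beta$ is nonincreasing, and $\varphi$ is nonnegative and nondecreasing. By (4) and (5), $\mathbb Ef(x_s)\le aws+O(w^2)$.

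Apply (5) to the inequality $f(O\cup x_s)\le f(x_s)+f(A\mid x_s)+f(B\mid x_s)$. Uniformly in $s$,
$$E_1(s):=as+g'(s)+\beta(s)-\Phi-\varphi(s)\ge-o(1).$$
Appending the process on $Y$ to $x_s$, and using (4) and (7), gives
$$g(s)+\lambda\beta(s)-\lambda^2b/2\le1/2+o(1)\qquad(0\le\lambda\le2).\tag{8}$$
In particular,
$$E_2(s):=\tfrac12-g(s)-(1-s)\beta(s)+\tfrac b2(1-s)^2\ge-o(1).$$
Because $\int_0^1(1-s)g'=\int_0^1g$, we obtain
$$\int_0^1\big[(1-s)E_1+E_2+(1-s)\varphi\big]\,ds=\frac{a+b}6+\frac12-\frac\Phi2\le o(1).$$
Hence $a+b\to3$ and $\Phi\to2$, and $E_1$, $E_2$ and $\varphi$ tend to zero in $L^1[0,3/4]$.

For $s\le3/4$ and fixed $\varepsilon\in(0,1/4]$, take $\lambda=1-s\pm\varepsilon$ in (8). This gives
$$\varepsilon\,|\beta(s)-b(1-s)|\le E_2(s)+b\varepsilon^2/2+o(1).$$
Since $\varepsilon$ is arbitrary, $\beta-b(1-s)\to0$ in $L^1[0,3/4]$.

Integrating $E_1$ now gives $g(s)=(2-b)s-(a-b)s^2/2+o(1)$ on $[0,3/4]$. On the other hand, $E_2\to0$ gives $g-\frac12+\frac b2(1-s)^2\to0$ in $L^1$. The two quadratics therefore have asymptotically equal coefficients. Their constant terms give $b\to1$, and so $a\to2$.

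Monotonicity gives $\varphi(1/2)\to0$, $\beta(1/2)\to1/2$ and $\beta(0)\ge1-o(1)$. Inequality (8) with $s=0$ and $\lambda=1$ then gives $\beta(0)\to1$. Consequently $f(B)\to1$, $f(A)\to2$, and
$$F(A)\ge F(O)-F(B)=w-o(w).$$
Using $f(x\mid B)=f(x)+f(B\mid x)-f(B)$, we conclude that
$$\mathbb Ef(x_{1/2}\mid O)=o(w),\qquad\mathbb Ef(x_{1/2}\mid B)\le w/2+o(w).\tag{9}$$

**Step 2: $B$ spans the recent sample, and $A$ spans its twin.** Let $y_s$ be the process on $Y$ with intensity $w$, and let $y_s'$ occupy the same positions in $Y'$. We have $\mathbb Ef(y_s)\le ws+o(w)$ and $f(B\mid y_s)=f(B)-f(y_s)+f(y_s\mid B)$. Integrating (5) gives
$$\mathbb EF(y_1)\ge w^2/2-o(w^2)+w\int_0^1\mathbb Ef(y_s\mid B)\,ds.$$
By (4), the integral is $o(w)$. Moreover, $y_1$, and hence $y_1'$, has expected profit at least $w^2/2-o(w^2)$.

Append the process on $Z'$ to $y_1'$. Inequalities (4) and (7), with arbitrarily small fixed $\lambda$, give $\mathbb Ef(A\mid y_1')-a\le o(w)$. Therefore
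$$\mathbb Ef(y_1'\mid A)=\big(\mathbb Ef(A\mid y_1')-a\big)+\mathbb Ef(y_1')-F(A)\le o(w).$$
By monotonicity in $s$,
$$\mathbb Ef(y_{1/2}\mid B)=o(w),\qquad\mathbb Ef(y'_{1/2}\mid A)=o(w).\tag{10}$$

**Step 3: a contradiction at constant intensity.** We use the following standard fact (Calinescu et al., 2011). If each element is kept independently with the same probability, the expected value of a submodular function is concave in that probability.

Let $x^{[m]}$ and $y^{[m]}$ be the sets at time $1/2$ under intensity $2m$. Condition on the choices of $o$ and on the times. The fact then shows that $\mathbb Ef(x^{[m]}\mid J)/m$ is nonincreasing in $m$ for every independent set $J$. The same holds for $y^{[m]}$ and its twin. So (9) and (10), which concern $m=w/2$, extend to constant $m$.

Put $m=1/25$, $x=x^{[m]}$ and $y=y^{[7]}$, with $x$ and $y$ independent. Let $y'$ be the twin of $y$, and put $J=B\cup y'$. All remaining estimates hold up to $o(1)$. From (9), (10) and (6),
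$$\mathbb Ef(x\cup B)\le1+m,\qquad\mathbb Ef(x)\ge2m-m^2,$$
$$\mathbb Ef(y\mid B)=\mathbb Ef(y'\mid A)=0,\qquad1-e^{-7}\le\mathbb Ef(y')\le1.$$
Since $f(B\mid y')\ge f(O)-f(A)-f(y'\mid A)$, we get $2-e^{-7}\le\mathbb Ef(J)\le2$.

The lists are twins, so $\mathbb Ef(x\cup y')=\mathbb Ef(x\cup y)\le1+m$. Submodularity gives
$$\mathbb Ef(x\cup J)\le\mathbb E\big[f(x\cup B)+f(x\cup y')-f(x)\big]\le2+m^2.$$
Thus $\mathbb Ef(x\mid J)\le m^2+e^{-7}\le2m^2$. By concavity, $\mathbb Ef(x^{[6]}\mid J)\le12m=0.48$.

Finally, (9) gives $\mathbb Ef(x^{[6]})\le f(O)=3$. Integrating (5) gives $6\,\mathbb Ef(A\mid x^{[6]})\le\mathbb Ef(x^{[6]})$. Hence
$$3=f(O)\le\mathbb E\big[f(J)+f(x^{[6]}\mid J)+f(A\mid x^{[6]})\big]\le2+0.48+0.5+o(1),$$
a contradiction. ∎

### A.5 Analysis of AuditReg

#### Proof of Theorem 5.6

**Approximation.** Let $O^*$ be optimal, with positive profit and margin at least $\mu$. Take $\Lambda$ with $f(O^*)\le\Lambda<2f(O^*)$, and let $O$ be the part of $O^*$ received by this instance. Every omitted element has singleton utility below $\eta$, so
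$$F(O)\ge F(O^*)-k\eta\ge(1-\delta_0^2)F(O^*).$$
Consequently $F(O)^2/f(O)\ge(1-\delta_0^2)^2\mu F(O^*)\ge\mu^2\Lambda/8$. This verifies the accuracy hypothesis of Lemma 5.5.

Let $A$ and $B$ be the parts of $O$ in the current core and buffer. The core only shrinks during an epoch, so $X$ imitates $A$. The final list $Y$ imitates $B$ after $X$. The signature of $(X,Y,Z)$ was audited earlier in the epoch, for some list $(X,Y',Z')$. Every element of $A$ remained in the core at that audit, so $Z'$ imitates $A$ after $(X,Y')$.

Since $\mu\le\delta_0\le1/8$, Lemma 5.5 gives a set of at most $k$ elements of $(X,Y,Z)$ with profit at least $(3/8+\delta_0/2)\mu F(O^*)$.

All elements of $Y$ and $Z$ are active. Each element of $X$ was drawn uniformly from more than $2K_0d/\delta_0$ elements, and the epoch deletes a fixed set of at most $d$. Thus $X$ is entirely active with probability at least $1-\delta_0/2$. The output never has negative profit, so its expected profit is at least $(3/8+\delta_0/4)\mu F(O^*)$.

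**Query complexity.** Each element belongs to $O(1)$ instances, and each profile or signature takes $O(1)$ queries. An epoch has one construction of $X$ and $O(1)$ audits, at most one per signature. These, and the repetitions of Algorithm 2 that they cause, cost $O(n)$. We charge this to the $d$ updates of the preceding epoch. In the first epoch the core is empty, so audits need no queries and the repetitions cost $O(\sqrt n)$.

In a round of $Z$, a class with at least $\sqrt n$ core elements is missed with probability at most $n^{-3}$. An epoch has $O(\sqrt n)$ such rounds, each with $O(1)$ classes. Except with probability $O(n^{-2})$, every audit therefore moves $O(\sqrt n)$ elements, and the buffer has size $O(\sqrt n)$ throughout the epoch. It never has more than $n$ elements. The remaining expected cost is thus $O(\sqrt n\log n)$ per update. ∎
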